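# A $\log^{3/2}M$ Sampling Lower Bound for the Capacity Allocation Problem with Group Requests

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how few demand samples can suffice for allocating seats to $M+1$ fare classes that book from the lowest fare to the highest. Lee, Huh and Levi [7] compute a $(1-\alpha)$-optimal policy with probability $1-\gamma$ from $\mathcal O((f_1/f_{M+1})^4M^3\log(M/\gamma)/\alpha^2)$ samples. Their seller may accept any part of a demand. We keep their monotonic fares, independent demands and uncensored samples, and let each class also bring a *group request*, which must be accepted whole or refused.

We show that the dependence on $M$ can then be made polylogarithmic but cannot be removed. Suppose that the group sizes have densities whose upper bounds sum to at most a fixed constant $\lambda\ge2$, in units of capacity. For large $M$, $\alpha\le 1/M$ and $\gamma\le1/8$, the number of samples necessary and sufficient to lose at most an $\alpha$ fraction of the revenue of a full flight at the top fare is

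$$
\Theta\left(\frac{\log^{3/2}M+\log(1/\gamma)}{\alpha^2}\right).
$$

The lower bound holds for every algorithm, also applies to $(1-\alpha)$-optimality, and holds even when all fares are equal. With equal fares and divisible demand, no samples would be needed at all. For arbitrary distributions, constant $\gamma$ and $\alpha\le M^{-3/2}$, we show that $\mathcal O(\log^3M/\alpha^2)$ samples suffice.

With known distributions, the divisible problem is solved by the fill-event conditions of Brumelle and McGill [2]. Indivisible requests were studied by Lee and Hersh [6] and Papastavrou, Rajagopalan and Kleywegt [9]. With unknown distributions, Guo et al. [4] give bounds nearly linear in the number of stages for problems with finite supports or a strong monotonicity property. Teng and Wang [14] obtain polylogarithmic bounds when every request is small relative to capacity. The sharpest results for related dynamic programs do not depend on the horizon at all. Order $\alpha^{-2}$ sample paths suffice for allocating a single item (Jin et al. [5]). They also suffice for the per-period cost of base-stock policies (Xie, Ma and Xin [17]), where this order is optimal (Qin, Simchi-Levi and Zhu [10]).

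Our lower bound shows that these horizon-free rates fail once requests are indivisible. The earlier horizon-dependent lower bounds that we know of concern pricing or correlated values [5], or uniform convergence over a policy class [17]. Our exponent comes from the $\log^{3/4}$ law for upright matching, due to Shor [12], Leighton and Shor [8] and Rhee and Talagrand [11], which Shor applied to the arrival times and sizes of items in online bin packing. Lemmas 1 and 2 are versions of that law. We prove them for completeness, using the ideas of those papers and of [3, 13]. What is new is a flight on which all schedules of early sales are exactly tied, so that the law governs the cost of learning, together with the upper bounds on that cost.

Like [7], we assume that refused requests are recorded. We claim no lower bound for the purely divisible model of [7].

## 2 The Capacity Allocation Problem with Group Requests

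A flight has capacity $x_0$ and fares $f_1\ge\dots\ge f_{M+1}>0$, and class $M+1$ books first. Class $k$ first presents an *individual demand* $D_k\ge0$, any part of which may be sold. It then presents a *group request* $G_k\ge0$, which is refused or, if it fits, accepted in full. Both pay $f_k$ per seat. All these variables are independent, and $G_k\equiv0$ gives the model of [7].

A policy sees each request before answering it, and may be randomized and history-dependent. Let $W(\pi)$ be its expected revenue and $W^*$ the optimal one. Its *loss* is

$$
\mathcal L(\pi)=\frac{W^*-W(\pi)}{f_1x_0}.
$$

A $(1-\alpha)$-optimal policy has loss at most $\alpha$. An algorithm receives the fares, the capacity and $N$ independent copies of the vector of all requests, and returns a policy.

An instance is *$\lambda$-regular* if each $G_k$ has a density at most $a_k/x_0$ on $(0,x_0]$, with $\sum_ka_k\le\lambda$. An atom at zero is allowed and the $D_k$ are unrestricted, so every instance of [7] is regular.

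From now on $x_0=f_1=1$, and $c,C$ denote positive absolute constants that may change from line to line. Number the $T=2M+2$ requests in order of arrival. Stage $t$ has fare $r_t$ and request $X_t$ with law $P_t$. For a function $q(x,d)$, write $P_tq(x)=\mathbb E\,q(x,X_t)$. The optimal values satisfy

$$
V_{T+1}=0,\qquad Q_t(x,d)=\max_u\{r_tu+V_{t+1}(x-u)\},\qquad V_t=P_tQ_t .
$$

Here $u\in[0,\min(x,d)]$ at an individual stage and $u\in\{0,d\}\cap[0,x]$ at a group stage. By induction, these functions are nondecreasing and upper semicontinuous in $x$, the maxima are attained, and $V_{t+1}(x)\le Q_t(x,d)\le x$.

Suppose that a policy starts stage $t$ with $x_t$ seats and sells $u_t$. We call $(x_1,\dots,x_T)$ its *capacity path*, and we call

$$\Delta_t=Q_t(x_t,X_t)-r_tu_t-V_{t+1}(x_{t+1})\ge0$$

its *slack*. Telescoping shows that its realized revenue is

$$
R=V_1(1)+\sum_t\big[Q_t(x_t,X_t)-V_t(x_t)\big]-\sum_t\Delta_t. \tag{1}
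$$

If the requests instead have laws $P'_t$, while $V$, $Q$ and $\Delta$ still refer to $P$, we obtain the standard simulation identity

$$
W'(\pi)=V_1(1)+\mathbb E'\sum_t(P'_t-P_t)Q_t(x_t)-\mathbb E'\sum_t\Delta_t. \tag{2}
$$

Both identities hold from any starting stage and capacity, and also for policies that discard seats.

The following example explains why the loss is not normalized by $W^*$.

**Example.** Let $0<\beta\le1/4$ and $0<\theta\le1/2$, and let only class 1 have demand. Set $D_1=\beta$. Let $G_1$ have density $(1\pm\theta)/g$ on $(1-\beta,1]$ and be zero otherwise. Both instances are 2-regular.

Selling $u$ individual seats earns at best $\beta\pm\theta(\beta-u)$, so the two losses of any policy sum to at least $\theta\beta$. An algorithm whose loss is below $\theta\beta/2$ with probability $1-\gamma$ therefore tells the instances apart. Their Kullback–Leibler divergence is at most their $\chi^2$-divergence, which is at most $C\theta^2\beta$. The two error probabilities of any test sum to at least $\frac12e^{-N\cdot\mathrm{KL}}$ [15, Lemma 2.6]. Hence

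$$
N\ge \frac{c\,\log(1/(4\gamma))}{\theta^2\beta}. \tag{3}
$$

Take $\theta=1/2$ and $\beta\to0$, and note that $W^*\le 3\beta/2$. For $\alpha<1/6$ and $\gamma<1/4$, no finite sample size guarantees $(1-\alpha)$-optimality on all regular instances. A relative guarantee thus needs a further assumption, such as a lower bound on $W^*$, under which it is equivalent to a bound on $\mathcal L$ up to a constant factor.

## 3 Monotonic Capacity Paths and the Lower Bound

Our first main result is the following.

**Theorem 1.** *There are absolute constants $c>0$ and $M_0$ with the following property. Let $M,N\ge M_0$. For every algorithm using $N$ samples, there is a 2-regular instance with $M+1$ classes on which, with probability at least $1/2$, the returned policy has loss at least*

$$
c\,\frac{\log^{3/4}\min(M,N)}{\sqrt N}.
$$

*The instance has equal fares, deterministic individual demands and $W^*\ge f_1x_0/5$. The probability that any group appears is below $1/5$.*

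Plot each group request by its arrival time and size. The requests that fit are those under the capacity path. We build a flight on which all schedules of individual sales are tied, and then perturb the density of groups in this plane at random. A seller who knows the perturbation can steer the path to profit from it at $\Theta(\log\min(M,N))$ scales at once. A seller who has only the samples cannot.

We need two facts about monotone paths. The first is also used in Section 4.

**Lemma 1.** *Let $\mathcal X$ be a finite set of nonincreasing vectors in $[0,1]^T$ with $\log|\mathcal X|\le2^J$, where $J\ge1$ is an integer. Let $\|x\|_w=\sum_tw_t|x_t|$, where $w_t\ge0$ and $\sum_tw_t\le1$. Suppose that random variables $(Z_x)_{x\in\mathcal X}$ satisfy*

$$
\Pr\big(|Z_x-Z_y|>\sigma\sqrt{s\|x-y\|_w}+Bs\big)\le2e^{-s}\quad\text{for all }x,y\in\mathcal X,\ s>0 .
$$

*Then for each $s\ge1$, with probability at least $1-e^{-s}$,*

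$$
\max_{x,y}|Z_x-Z_y|\le C\sigma(J^{3/4}+\sqrt s)+CB(2^J+s).
$$

*Proof.* Put $\tau_t=w_1+\dots+w_t$ and $A_x=\bigcup_t[\tau_{t-1},\tau_t]\times[0,x_t]$. This is a downward closed subset of the unit square. For $u\in[-1,1]$, let

$$\psi_x(u)=\sup\{h\ge0:(u^++h,\,u^-+h)\in A_x\},$$

with value zero if the set is empty. Downward closure makes $\psi_x$ 1-Lipschitz, and $\psi_x(\pm1)=0$. The coordinates $(u,h)$ preserve area, so

$$
\|x-y\|_w=\operatorname{area}(A_x\triangle A_y)=\|\psi_x-\psi_y\|_1\le\sqrt2\,\|\psi_x-\psi_y\|_2 .
$$

Expand $\psi_x$ in the orthonormal basis $\sin(\pi l(u+1)/2)$, $l\ge1$. For $j\ge0$, write the Euclidean norm of the block of coefficients with $2^j\le l<2^{j+1}$ as $2^{-j}e_j$. Parseval's identity for $\psi_x'$ gives $\sum_je_j^2\le8/\pi^2<1$.

The *profile* of $x$ is the sequence $k_j=\lfloor Je_j^2\rfloor+1$, $0\le j<J$. Its sum is at most $2J$, so there are at most $4^J$ profiles. Set $\nu_j=\sqrt{k_j/J}$ for $j<J$ and $\nu_j=1$ otherwise. Then $e_j\le\nu_j$, and Hölder's inequality gives $\sum_{j<J}\sqrt{\nu_j}\le2^{1/4}J^{3/4}$.

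Fix $m<J$ and a profile. For $j\le m$, block $j$ lies in a $2^j$-dimensional ball of radius $2^{-j}\nu_j$. Cover this ball by at most $(3\cdot4^{m-j})^{2^j}$ balls whose radius is $4^{j-m}$ times as large. Over all profiles, these covers split $\mathcal X$ into at most $4^Je^{C2^m}$ parts. Let $\phi_m(x)$ be a fixed representative of the part containing $x$. Adding the distances in all blocks gives

$$
\|x-\phi_m(x)\|_w\le C2^{-m}\sum_{j\ge0}2^{-|j-m|}\nu_j .
$$

Set $\phi_m(x)=x$ for $m\ge J$. Taking square roots term by term, we get

$$
\sum_{m\ge0}2^{m/2}\|x-\phi_m(x)\|_w^{1/2}\le C\Big(1+\sum_{j<J}\sqrt{\nu_j}\Big)\le CJ^{3/4}. \tag{4}
$$

Let $m_0$ be least with $2^{m_0}\ge J+s$. For each $m\ge m_0$, apply the hypothesis to all pairs in $\phi_m(\mathcal X)\cup\phi_{m+1}(\mathcal X)$, with a large constant times $2^m$ in place of $s$. The total failure probability is at most $e^{-s}$.

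Outside the failure event, summing along $\phi_{m_0}(x),\phi_{m_0+1}(x),\dots,x$ and using (4) gives $|Z_x-Z_{\phi_{m_0}(x)}|\le C\sigma J^{3/4}+CB2^J$. The values at two points of $\phi_{m_0}(\mathcal X)$ differ by at most $C\sigma\sqrt{J+s}+CB(J+s)$. ∎

For an integer $J\ge1$, set

$$
n=8^J,\qquad K=\lceil2\sqrt J\rceil,\qquad H=2Kn .
$$

For an array $\mu=(\mu_{ih})$ with $1\le i\le n$ and $1\le h\le H$, and for $z\in\{0,\dots,H\}^n$, let

$$S_\mu(z)=\sum_{i=1}^n\sum_{h\le z_i}\mu_{ih}.$$

Call $z$ *admissible* if $z_{i-1}-z_i\in\{0,\dots,2K\}$ for all $i$, where $z_0=H$.

**Lemma 2.** *Let $\epsilon$ be an array of independent fair signs. With probability tending to one as $J\to\infty$, some admissible $z$ has $S_\epsilon(z)\ge nJ/12$.*

*Proof.* Start from $z_i=H-Ki$ and make $J$ passes. Pass $j$ cuts $[0,n]$ into blocks $[a,a+\ell]$ of length $\ell=8^{J+1-j}$. On each block the current path is affine, with an integer slope in $[-2K,0]$. Leave the block alone if this slope is $0$ or $-2K$.

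Otherwise there are two admissible candidates on the block, $z_i\pm\min(i-a,\,a+\ell-i)$. Between them lies the *core*, which consists of the $\ell^2/8$ cells $(i,h)$ with

$$
a+\ell/4<i\le a+3\ell/4,\qquad z_i-\ell/8<h\le z_i+\ell/8 .
$$

Take the upper candidate if the signs in the core have positive sum, and the lower one if the sum is negative. Break ties with a fair coin.

In the columns of the core, this moves the path by at least $\ell/4$. All later candidates stay within $\ell/16+\ell/128+\dots\le\ell/14<\ell/8$ of the new path. Hence later cores are disjoint from this one, and the final path passes wholly above or wholly below it, as chosen.

Each core is therefore unexamined when it is reached, so each choice is a fair coin given the past. Signs outside all cores have conditional mean zero given the final path. A core contributes the positive part of its sum. By Khintchine's inequality, the mean of this contribution is at least $\frac12\sqrt{\ell^2/16}=\ell/8$.

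At a fixed location, the slope performs a simple random walk over the passes, stopped at distance $K$ from its start. It is stopped with probability at most $J/K^2\le1/4$. Each pass thus contributes at least $\frac34\cdot\frac n\ell\cdot\frac\ell8$ in expectation, and the maximum of $S_\epsilon$ over admissible paths has mean at least $3nJ/32$.

Changing one sign changes this maximum by at most 2. By the Efron–Stein inequality, its variance is at most $nH=o(n^2J^2)$. Chebyshev's inequality completes the proof. ∎

Extend $S_\mu$ to $[0,H]^n$ by linear interpolation in each coordinate, and let $\|\mu\|_*$ be the maximum of $|S_\mu(z)|$ over nonincreasing $z$. This maximum is attained at an integer vector, because $S_\mu(z)=\mathbb E\,S_\mu(\lfloor z+U\rfloor)$ for a single uniform $U\in[0,1)$.

Suppose that the $\mu_{ih}$ are independent and $\mathbb Ee^{s\mu_{ih}}\le e^{\sigma_0^2s^2/2}$ for all real $s$. Apply Lemma 1 to the vectors $z/H$, with $w_i=1/n$, $\sigma=\sigma_0\sqrt{2nH}$, $B=0$, and $4J$ in place of $J$. Since $\sqrt{nH}\le CnJ^{1/4}$, there is an absolute constant $C_1$ such that

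$$
\Pr\big(\|\mu\|_*\le C_1\sigma_0\,nJ\big)\ge1-e^{-J}. \tag{5}
$$

**Proof of Theorem 1.** Let $J$ be the largest integer with $8^{3J}\le\min(M,N)$. Fix an absolute constant $0<\kappa\le1/20$ with $(11C_1+1)\kappa\le1/24$, and put $p=\kappa/n$. All fares equal 1. Only $n+2$ classes have demand, and we call them rounds $1,\dots,n+2$ in order of arrival.

*Step 1: a flight on which all schedules are tied.* For $i\le n$, let $\rho_i=0.1+0.1(n-i)/n$. Define

$$b_{n+1}=0.8,\qquad b_i=b_{i+1}-p\,(b_{i+1}+\rho_i-0.35).$$

All $b_i$ lie in $[0.75,0.8]$. The base instance is as follows, with all remaining group probability placed at zero.

- Round $i\le n$ has individual demand $0.1/n$. Its group has density $10p$ on $(0.5,0.6]$, where we call it *medium*, and density $p/b_{i+1}$ on $(0.9,1]$, where we call it *large*.
- Round $n+1$ has no individual demand. Its group $G$ satisfies $\Pr(0.9<G\le x)=(x-0.9)/(x-0.1)$ for $x\in[0.9,1]$.
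- Round $n+2$ has individual demand $0.1$ and no group.

At most one group can be accepted, and $\rho_i$ is the individual demand that remains after round $i$.

We claim that the optimal value just before the group of round $i\le n+1$ is $x-b_i$, for every capacity $x$ reachable without accepting a group. All such $x$ lie in $[0.9,1]$.

In round $n+1$, accepting a group that fits yields $x$ in total, since round $n+2$ fills the remaining seats. Without a group the yield is $0.1$. The value is therefore $0.1+(x-0.9)=x-b_{n+1}$.

Suppose that the claim holds for round $i+1$. Selling $u$ individual seats in that round gives $u+(x-u-b_{i+1})$, whatever $u$ is. So refusing the group of round $i$ is worth $x-b_{i+1}$. Accepting a large group that fits yields $x$, a gain of $b_{i+1}$. Accepting a medium group of size $g$ leaves room for all remaining individual demand, and yields $g+\rho_i>x-b_{i+1}$. The value is therefore

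$$
(x-b_{i+1})+p\,(x-0.9)+p\,(0.55+\rho_i-x+b_{i+1})=x-b_i .
$$

This proves the claim. In particular, *until a group is accepted, every individual sale in rounds $1,\dots,n$ is optimal*. A seat held back may admit a large group but is wasted if a medium group comes, and the two effects cancel exactly.

*Step 2: the perturbation.* Put $\delta=\kappa\sqrt{nH/N}\le\kappa$. Cut $(0.9,1]$ into $H$ equal cells, numbered upward. For an array $\epsilon$ of signs, multiply the group density of round $i\le n$ on cell $h$ by $1+\delta\epsilon_{ih}$, and adjust the atom at zero.

The density bounds sum to at most $10\kappa+1.25\le2$. A group appears with probability at most $1.2\kappa+1/9<1/5$. Serving only individual demand earns $1/5$. So every perturbed instance has the properties stated in the theorem.

For a given policy, let $z_i=10H(x-0.9)^+$, where $x$ is its capacity just before the group of round $i$. By Step 1, the term of (2) belonging to that stage equals $\eta$ times the $i$-th interpolated partial sum in $S_\epsilon(z)$, where

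$$
\eta=\frac{p\delta}{10H}=\frac{\kappa^2}{10\sqrt{nHN}} .
$$

This remains true after a group has been accepted, because then $x<0.5$ and both quantities vanish. Hence

$$
W^\epsilon(\pi)\le V_1(1)+\eta\,\mathbb E^\epsilon S_\epsilon(z),
$$

with equality if $\pi$ takes only actions that are optimal for the base instance.

With probability at least $1-2\kappa$, no group appears in rounds $1,\dots,n$. Given this event, the law of $z$ depends on $\pi$ but not on $\epsilon$. Let $\bar S_\mu(\pi)$ be the mean of $S_\mu(z)$ under that law. It is linear in $\mu$ with coefficients in $[0,1]$, and

$$|\bar S_\mu(\pi)|\le\|\mu\|_*,\qquad |\mathbb E^\epsilon S_\epsilon(z)-\bar S_\epsilon(\pi)|\le4\kappa\|\epsilon\|_* .$$

Since $2K/(10H)=0.1/n$, a policy can follow any admissible $z$ until a group appears, and act optimally for the base instance from then on. Such a policy has zero slack. Consequently, on instance $\epsilon$ every policy satisfies

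$$
\mathcal L(\pi)\ge\eta\Big(\max_{z\text{ admissible}}S_\epsilon(z)-\bar S_\epsilon(\pi)-8\kappa\|\epsilon\|_*\Big). \tag{6}
$$

*Step 3: what the samples reveal.* Draw $\epsilon$ uniformly. Cell $(i,h)$ has probability $p_i(1+\delta\epsilon_{ih})$, where $p_i=p/(10Hb_{i+1})$. Give the algorithm extra information by splitting the outcome "no group in round $i$" into $H$ labelled outcomes of probabilities $p_i(1-\delta\epsilon_{ih})$ and a remainder. The probability of the remainder does not depend on $\epsilon$.

Let $A_{ih}$ count the samples in cell $(i,h)$, and let $B_{ih}$ count those with the corresponding label. The likelihood is proportional to $\prod_{i,h}(1+\delta\epsilon_{ih})^{A_{ih}}(1-\delta\epsilon_{ih})^{B_{ih}}$. Given the data, the signs are therefore independent, with means

$$
\mu_{ih}=\tanh\big((A_{ih}-B_{ih})\operatorname{artanh}\delta\big),\qquad|\mu_{ih}|\le2\delta|A_{ih}-B_{ih}| .
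$$

The totals $N_{ih}=A_{ih}+B_{ih}$ are jointly independent of $\epsilon$. Each is binomial with mean at most $N/(6nH)$, so by Chernoff's bound it exceeds $N/(nH)$ with probability at most $2^{-N/(nH)}$. As $N\ge n^3$, with probability $1-o(1)$ all totals satisfy $\delta^2N_{ih}\le\kappa^2$.

Condition on such totals. The $\mu_{ih}$ are then independent and symmetric. Given also $\epsilon_{ih}$, the difference $A_{ih}-B_{ih}$ is a sum of $N_{ih}$ independent signs of mean $\delta\epsilon_{ih}$. Hoeffding's lemma gives

$$
\mathbb Ee^{s\mu_{ih}}\le\mathbb E\cosh\big(2s\delta(A_{ih}-B_{ih})\big)\le\cosh(2s\delta^2N_{ih})\,e^{2s^2\delta^2N_{ih}}\le e^{4\kappa^2s^2}.
$$

By (5), with probability $1-o(1)$ we have both $\|\mu\|_*\le3C_1\kappa nJ$ and $\|\epsilon\|_*\le C_1nJ$.

Let $\hat\pi$ be the algorithm's output. Given the data and $\hat\pi$, the difference $\bar S_\epsilon(\hat\pi)-\bar S_\mu(\hat\pi)$ has mean zero and variance at most $nH$. It is therefore at most $\kappa nJ$ with probability $1-o(1)$.

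Insert these bounds and Lemma 2 into (6). With probability $1-o(1)$ as $J\to\infty$,

$$
\mathcal L(\hat\pi)\ge\eta nJ\Big(\frac1{12}-(11C_1+1)\kappa\Big)\ge\frac{\kappa^2J}{240\sqrt{2KN}}\ge\frac{cJ^{3/4}}{\sqrt N}.
$$

For large $M_0$ this probability is at least $1/2$, so the same holds for some fixed $\epsilon$. ∎

## 4 Sampling-based Algorithm for Matching the Lower Bound

The algorithm is empirical dynamic programming, as in [4, 5, 17]. For each stage, form the empirical law $\hat P_t$ of the $N$ observed requests. Compute $\hat Q_t$ and $\hat V_t$ from the recursion of Section 2 with these laws. Return the policy $\hat\pi$ that always takes the largest maximizer in $\hat Q_t$. Throughout this section, $M\ge2$, $0<\alpha<1$ and $0<\gamma\le1/2$.

**Theorem 2.** *For each $\lambda\ge0$ there is a constant $C_\lambda$ with the following property. If the instance is $\lambda$-regular, $\alpha\le1/M$, and*

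$$
N\ge C_\lambda\,\frac{\log^{3/2}M+\log(1/\gamma)}{\alpha^2},
$$

*then $\mathcal L(\hat\pi)\le\alpha$ with probability at least $1-\gamma$.*

The proof writes the loss as sampling noise collected along a capacity path, plus a second-order error. Define

$$
\xi_t(a)=(\hat P_t-P_t)Q_t(a),\qquad Z_x=\sum_t\xi_t(x_t),\qquad \Xi=\sup_x|Z_x|,\qquad\omega=\sqrt{\frac{\log(T/\gamma)}N},
$$

where the supremum is over nonincreasing $x\in[0,1]^T$. Note that $\xi_t(0)=0$. Also define

$$v_t(a,b)=\operatorname{Var}\big(Q_t(a,X_t)-Q_t(b,X_t)\big),\qquad v(x,y)=\sum_tv_t(x_t,y_t).$$

Then $\sqrt v$ obeys the triangle inequality. All $NT$ observations are independent, so Bernstein's inequality gives, for any $x,y\in[0,1]^T$,

$$
\Pr\Big(|Z_x-Z_y|>\sqrt{2s\,v(x,y)/N}+2s/N\Big)\le2e^{-s}. \tag{7}
$$

The next two lemmas do not use regularity.

**Lemma 3.** *Let $q(a,d)\in[0,1]$ be a fixed function that is nondecreasing and right-continuous in $a$. Let $I$ be an interval on which $P_tq$ varies by at most $\theta$. For $s\ge1$, with probability at least $1-e^{-s}$,*

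$$
\sup_{a,b\in I}\big|(\hat P_t-P_t)q(a)-(\hat P_t-P_t)q(b)\big|\le C\big(\sqrt{\theta s/N}+s/N\big).
$$

*Proof.* Fix $b\in I$. The functions $q(a,\cdot)-q(b,\cdot)$, $a\in I$, are totally ordered, so their subgraphs have VC dimension at most one. They have the envelope $F=\sup_Iq-\inf_Iq\le1$, and monotone convergence gives $P_tF^2\le P_tF\le\theta$.

For such a class, the largest deviation $Y$ between empirical and true means satisfies $\mathbb EY\le C\sqrt{P_tF^2/N}$ [16, Theorems 2.6.7 and 2.14.1]. Talagrand's inequality [1] gives $Y\le2\mathbb EY+C\sqrt{sP_tF^2/N}+Cs/N$ with probability at least $1-e^{-s}$. The supremum in the lemma is at most $2Y$. ∎

Let $\pi^*$ always take a maximizer in $Q_t$. Write $\mathbb E^\pi$ for expectation over the capacity path of $\pi$ on a fresh flight from the true laws, with the samples held fixed.

**Lemma 4.** *With probability at least $1-\gamma/2$,*

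$$
\mathcal L(\hat\pi)\le\mathbb E^{\hat\pi}Z_x-\mathbb E^{\pi^*}Z_x+C\big(T\omega\,\Xi+\omega+T\omega^2\big).
$$

*Proof.* Put $\hat\xi_t=(\hat P_t-P_t)\hat Q_t$. Apply (2) with the empirical instance as the reference, for which $\hat\pi$ has zero slack. This gives

$$
\mathcal L(\hat\pi)\le\mathbb E^{\hat\pi}\sum_t\hat\xi_t(x_t)-\mathbb E^{\pi^*}\sum_t\hat\xi_t(x_t).
$$

It remains to compare $\hat\xi_t$ with $\xi_t$.

Let $\zeta_t=\sup_a|\hat V_{t+1}(a)-V_{t+1}(a)|$. Apply (2) from stage $t+1$, with the true instance as the reference and $P'=\hat P$. Using $\hat\pi$ for the upper bound and $\pi^*$ for the lower bound, we get $\zeta_t\le\sup_x|\sum_{t'>t}\xi_{t'}(x_{t'})|$. Each such sum is the difference of the values of $Z$ at $(1,\dots,1,x_{t+1},\dots,x_T)$ and $(1,\dots,1,0,\dots,0)$. So $\zeta_t\le2\Xi$.

Now condition on the observations of the stages after $t$. This fixes $\hat Q_t$ and $\zeta_t$, and $|\hat Q_t-Q_t|\le\zeta_t$. Partition $[0,1]$ into at most $2T^4+1$ intervals, possibly single points, on which the monotone function $P_t(Q_t+\hat Q_t)$ varies by at most $T^{-4}$.

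Apply Hoeffding's inequality to $\hat Q_t-Q_t$ at one point of each interval, and Lemma 3 to $Q_t$ and $\hat Q_t$ on each interval. With probability at least $1-\gamma/(2T)$,

$$
\sup_a|\hat\xi_t(a)-\xi_t(a)|\le C(\zeta_t\omega+T^{-2}\omega+\omega^2).
$$

Summing over $t$ proves the lemma. ∎

**Proof of Theorem 2.** We first find weights $w_t\ge0$ such that

$$
v_t(a,b)\le w_t|a-b|,\qquad\sum_tw_t\le2(1+\lambda)^2. \tag{8}
$$

Fix $a<b$, and put $\Gamma(d)=Q_t(b,d)-Q_t(a,d)\in[0,1]$. Write $\lambda_t$ for the density bound of a group stage.

Suppose that $V_{t+1}$ is $L$-Lipschitz, with $L\ge1$. At an individual stage, a seller with $a$ seats can imitate a sale $u$ made with $b$ seats by selling $(u-(b-a))^+$. This gives $\Gamma(d)\le L(b-a)$. At a group stage the same bound holds unless $d\in(a,b]$, which has probability at most $\lambda_t(b-a)$. By induction, every $V_t$ is $(1+\lambda)$-Lipschitz.

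We use the bound $v_t(a,b)\le\mathbb E(\Gamma(X_t)-\Gamma(0))^2$. At a group stage, $\Gamma(X_t)=\Gamma(0)$ unless $0<X_t\le1$, which has probability at most $\lambda_t$. So we can take $w_t=(2+\lambda)\lambda_t$.

At an individual stage, let $Y_t$ be the total individual demand after stage $t$, and let $q_t=\Pr(Y_t\le1)$. A seller with $u$ spare seats can sell them to individual customers whom the optimal policy for the other seats turns away. If $Y_t>1$, all the spare seats are sold, and the monotonic order makes their fares at least $r_t$. Thus

$$V_{t+1}(x)-V_{t+1}(x-u)\ge r_tu(1-q_t),$$

and so $0\le Q_t(x,d)-V_{t+1}(x)\le q_t\min(d,1)$ for all $x$.

Hence $|\Gamma(d)-\Gamma(0)|$ is at most $q_t\min(d,1)$, and it is also at most $(1+\lambda)(b-a)$. We can therefore take $w_t=(1+\lambda)q_t\mathbb E\min(X_t,1)$. By independence, summing over individual stages gives

$$
\sum_tq_t\,\mathbb E\min(X_t,1)=\mathbb E\sum_t\min(X_t,1)\mathbf 1\{Y_t\le1\}\le2,
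$$

because the first stage with $Y_t\le1$ contributes at most 1, and so do all later stages together. This proves (8).

Below, $C'$ denotes constants depending only on $\lambda$. Round paths down to multiples of $T^{-4}$. By the Lipschitz bound and Lemma 3, with probability at least $1-\gamma/4$ this changes every $Z_x$ by at most $C'(\omega+T\omega^2)$.

By (7) and (8), after normalizing the weights, Lemma 1 applies to the rounded paths with $2^J\le CT\log T$, $\sigma=C'/\sqrt N$ and $B=2/N$. Take $s=\log(4/\gamma)$. With probability at least $1-\gamma/2$,

$$
\Xi\le C'\left(\frac{\log^{3/4}T+\sqrt{\log(1/\gamma)}}{\sqrt N}+T\omega^2\right).
$$

The hypothesis on $N$ gives $\omega\le C\alpha/\sqrt{C_\lambda}$. Since $\alpha\le1/M$, we have $T\omega\le1$ when $C_\lambda$ is large. Lemma 4 then gives $\mathcal L(\hat\pi)\le C(\Xi+\omega)\le C'\alpha/\sqrt{C_\lambda}\le\alpha$. ∎

Combining the two theorems determines the sample requirement.

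**Corollary.** *Fix $\lambda\ge2$. For all sufficiently large $M$, all $\alpha\le1/M$ and all $\gamma\le1/8$, the least number of samples that guarantees loss at most $\alpha$ with probability $1-\gamma$ on every $\lambda$-regular instance is*

$$\Theta\left(\frac{\log^{3/2}M+\log(1/\gamma)}{\alpha^2}\right).$$

*The same holds for $(1-\alpha)$-optimality on the $\lambda$-regular instances with $W^*\ge f_1x_0/5$.*

*Proof.* Theorem 2 gives the upper bounds, with $\alpha/5$ in place of $\alpha$ for the second statement.

For the lower bounds, let $c$ be the constant of Theorem 1 and put $N=\lfloor c^2\log^{3/2}M/(2\alpha^2)\rfloor$. For large $M$ we have $N\ge M$, so $N$ samples do not suffice by Theorem 1. Neither do fewer, since an algorithm may ignore samples. Inequality (3) with $\beta=1/4$ and $\theta=10\alpha$ gives the term $\log(1/\gamma)/\alpha^2$. All the instances used have $W^*\ge1/5$. ∎

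Without regularity, the value functions can jump and (8) can fail. Even so, for small $\alpha$ the dependence on $M$ stays polylogarithmic.

**Theorem 3.** *There is an absolute constant $C$ such that, for arbitrary independent request distributions, $\mathcal L(\hat\pi)\le\alpha$ with probability at least $1-\gamma$ whenever*

$$
N\ge C\log(M/\gamma)\left(\frac{\log^2M}{\alpha^2}+\frac{M^{3/2}}{\alpha}\right).
$$

*Proof.* The hypothesis lets us assume that $T\omega^2\le1$.

*Step 1: paths with few steps.* Partition $[0,1]$ into at most $T^5+1$ intervals on which $\sum_tV_t$ varies by at most $T^{-4}$, and choose a representative of each. Apply Lemma 3 to every stage and interval. Apply (7) to every pair of representatives on every run of consecutive stages, setting both vectors to zero outside the run. With $s=C\log(T/\gamma)$, all these bounds hold with probability at least $1-\gamma/2$. We work on this event.

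Replacing the coordinates of any $x$ by their representatives changes $Z_x$ by at most $C(\omega+T\omega^2)$. It moves $x$ by at most $T^{-3/2}$ in the distance $\sqrt v$. Suppose that the stages split into $m\le T$ runs, on each of which both $x$ and $y$ are constant. Summing over the runs and using the Cauchy–Schwarz inequality gives

$$
|Z_x-Z_y|\le C\big(\omega\sqrt{m\,v(x,y)}+\omega+T\omega^2\big). \tag{9}
$$

Let $x$ be nonincreasing. Since $Q_t(x_t,X_t)-V_{t+1}(x_t)\in[0,1]$, its variance is at most its mean. So $v_t(x_t,0)\le V_t(x_t)-V_{t+1}(x_{t+1})$, and $v(x,0)\le1$. By (9), $\Xi\le C\sqrt T\omega$.

*Step 2: policies with similar revenues are close in $v$.* Fix a policy $\pi$ with path $x$, revenue $R$ and loss $\mathcal L$. Run a second policy on the same requests, with path $x'$ and revenue $R'\ge R-2\delta$. Let $\Lambda$ and $\Lambda'$ be their total slacks.

Given the history through the decision at stage $t$, the expected slack from that stage on is at most 1. Therefore

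$$\mathbb E\Lambda^2\le2\,\mathbb E\sum_t\Delta_t\sum_{t'\ge t}\Delta_{t'}\le2\,\mathbb E\Lambda=2\mathcal L.$$

Likewise $\mathbb E\Lambda'^2\le2(\mathcal L+2\delta)$. Moreover,

$$
\mathbb E(R-R')^2\le\mathbb E|R-R'|=\mathbb E(R'-R)+2\,\mathbb E(R-R')^+\le\mathcal L+4\delta .
$$

By (1), $R-R'+\Lambda-\Lambda'$ is a sum of martingale differences with conditional variances $v_t(x_t,x'_t)$. Hence

$$
\mathbb E\,v(x,x')\le C(\mathcal L+\delta). \tag{10}
$$

*Step 3: coarse approximations of the path.* Let $\delta=2^{-j}$, and call a sale *small* if it is at most $\delta$. Let $\tau$ be the first stage at which the small sales of $\pi$ total at least $\delta$, with $\tau=T$ if there is none.

For $a\in[0,\delta)$, let $\pi^a$ copy $\pi$ but omit its small sales through stage $\tau$. If $\tau<T$, it then discards seats until it holds exactly $a$ more than $\pi$. This policy is feasible and forgoes at most $2\delta$, so (10) applies to its path $x^a$. For $t\le\tau$, the path $x^a_t$ does not depend on $a$ and falls only by steps larger than $\delta$. For $t>\tau$, it equals $x_t+a\le1$.

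Draw $U$ uniformly from $[0,\delta)$. Set $y^j_t=x^0_t$ for $t\le\tau$. For $t>\tau$, let $y^j_t$ be the least point of $U+\delta\mathbb Z$ that is at least $x_t$. Then $y^j$ is constant on each of at most $C2^j$ runs. Given the flight, each coordinate $y^j_t$ has the law of $x^a_t$ for a uniform $a$. Since $v$ is a sum over coordinates, averaging (10) gives

$$\mathbb E\,v(x,y^j)\le C(\mathcal L+2^{-j}).$$

*Step 4: summing over scales.* Let $J=\lceil\log_2T\rceil$. Use these approximations for $0<j<J$, and set $y^0=0$ and $y^J=x$. The bounds on the runs and on $v$ hold for these two as well. Applying (9) to consecutive approximations and using Jensen's inequality, we get

$$
\mathbb E^\pi|Z_x|\le C\sum_{j=1}^J\big(\omega\sqrt{1+2^j\mathcal L}+T\omega^2\big)\le C\big(J\omega+\omega\sqrt{T\mathcal L}+JT\omega^2\big)\le\frac{\mathcal L}2+CJ(\omega+T\omega^2).
$$

On the event of Step 1, this holds for all policies simultaneously. Insert it into Lemma 4 for $\hat\pi$ and $\pi^*$, together with $\Xi\le C\sqrt T\omega$. This gives $\mathcal L(\hat\pi)\le C(\omega\log T+T^{3/2}\omega^2)$, which is at most $\alpha$ for the stated $N$. ∎

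## 5 Conclusion and Extensions

For regular instances with group requests and $\alpha\le1/M$, the sample requirement grows with the number of fare classes exactly as $\log^{3/2}M$, and empirical dynamic programming attains this order. Taking $M\ge N$ in Theorem 1 also shows that any bound that does not depend on $M$ must be at least of order $\alpha^{-2}\log^{3/2}(1/\alpha)$.

Theorem 1 persists, with a smaller constant, for strictly ordered fares that are close enough together. Indeed, changing every fare by at most $\theta$ changes every loss by at most $2\theta$. The proof of Theorem 3 never uses the order of the fares, so it also covers non-monotonic arrivals, with the loss normalized by the highest fare.

Two gaps remain. We have not matched the lower bound when $\alpha$ is much larger than $1/M$. For arbitrary distributions, constant $\gamma$ and $\alpha\le M^{-3/2}$, our results place the exponent of $\log M$ between $3/2$ and $3$ without determining it.
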